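# Deriving the convex hull of monomial covering sets in any dimension for exponents at least one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds on the value of a monomial are often available in global optimization, and they can strengthen its relaxation. Nguyen, Richard and Tawarmalani convexified the covering set $x_1^{b_1}x_2^{b_2}\ge y$ and the packing set $x_1x_2^{b_2}\le y$ over a hyperrectangle, for $b_1,b_2\ge1$. We describe the convex hull of the covering set $x_1^{b_1}\cdots x_n^{b_n}\ge y$ for every $n$, all real exponents $b_i\ge1$, and arbitrary positive bounds on $x$ and $y$. The description uses only the original variables and is explicit up to the roots of two monotone scalar equations. Given these roots, a point can be separated with $O(n\log n)$ operations. For the packing set with $n=2$, we allow all $b_1,b_2\ge1$, at the cost of one scalar equation. Under the same assumptions on exponents and bounds, we obtain the convex hull of $x_1^{b_1}\cdots x_n^{b_n}=y$ when $n=2$, and for every $n$ when the variables $x_i$ have a common exponent and a common ratio of upper to lower bound.

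## 1 Introduction

Branch-and-bound algorithms for factorable programs rely on convex relaxations of a few elementary terms, following McCormick [10]. Monomials are among the most common such terms. The variable that represents a monomial often has bounds of its own, inferred from constraints or created by branching. The strongest relaxation that uses these bounds is the convex hull of the graph over a box that restricts both the arguments and the value.

Much is known when the value is unrestricted. Al-Khayyal and Falk [1] treat the bilinear term. Tawarmalani et al. [14] show that the Lovász extension [9] gives the concave envelope of a supermodular function when that envelope is generated by the vertices of the box. This applies to monomials with exponents at least one. Locatelli [8] computes convex envelopes of bivariate monomials over rectangles. Lee et al. [7] describe the convex hull of the graph of $x_1\cdots x_n$ over nonnegative boxes with at most one positive lower bound.

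Less is known when the value is bounded. Belotti et al. [4] describe the bilinear case through infinitely many lifted tangent inequalities, which they extend as valid inequalities to longer products. Nguyen et al. [11, Theorems 3.11 and 4.11] give finite nonlinear descriptions for $x_1^{b_1}x_2^{b_2}\ge y$ and $x_1x_2^{b_2}\le y$ with $b_1,b_2\ge1$. Anstreicher et al. [2] obtain second-order cone descriptions in the bilinear case. Belotti [3] allows any number of variables, but replaces the box by the orthant or by a wedge in two of the variables. Kim et al. [6] derive extended formulations for permutation-invariant sets, including certain monomial inequalities. We know of no earlier description in the original variables for three or more arguments over a general box.

Let $N=\{1,\dots,n\}$, $f(x)=\prod_{i\in N}x_i^{b_i}$ and $H=[l,u]\times[L,U]$. We study

$$
\begin{aligned}
S^{\ge}&=\{(x,y)\in H\mid f(x)\ge y\},\\
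S^{\le}&=\{(x,y)\in H\mid f(x)\le y\},\\
S^{=}&=\{(x,y)\in H\mid f(x)=y\},
\end{aligned}
$$

where all bounds are positive and all $b_i\ge1$. As in [11], we call $S^\ge$ the *covering set* and $S^\le$ the *packing set*.

Our main result, Theorem 3.5, describes $\operatorname{conv}(S^\ge)$ for every $n$ by two formulas and a rule for choosing between them. The first is a Lovász extension whose two tails are replaced by their averages. The second extends the nonlinear covering inequalities of [11]. The proof also yields a separation algorithm. Theorem 4.2 describes $\operatorname{conv}(S^\le)$ for $n=2$ without the restriction $b_1=1$ imposed in [11]. Both hull theorems of [11] are thereby extended.

We prove validity with lifting functions, as in [11, 12]. The projection step of [11] eliminates the ratio of two coefficients, and there are $n-1$ such ratios in our setting. We avoid that step by constructing, for each point, a convex combination together with an inequality that proves it optimal. Anstreicher et al. [2] similarly locate the tight segment through a given point in the bilinear case. In higher dimension, the combination can involve two points on curved level sets and a whole chain of vertices of the box.

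Section 2 gives our assumptions and two preliminary results. Section 3 treats the covering set. Section 4 treats the packing set and $S^=$, and records that linear optimization over these two sets is NP-hard when $n$ is part of the input. Section 5 lists remaining questions.

## 2 Preliminary results

Throughout the paper, we assume that

(A1) $b_i\ge1$ for $i\in N$,

(A2) $0<l_i<u_i$ for $i\in N$,

(A3) $f(l)\le L<U\le f(u)$.

Assumption (A1) is a real restriction. The others exclude little. Fixed variables can be substituted out, and when $L=U$ the covering set is convex. A bound on $y$ outside $[f(l),f(u)]$ either can be tightened or contributes a box that is added back after convexification [11, Lemmas 2.3 and 2.4]. For $S^\ge$ and $S^=$, a bound $l_i=0$ is also covered when $L>0$, since it can be raised to $u_i(L/f(u))^{1/b_i}$.

For $(x,y)\in H$, we use the normalized coordinates

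$$
z_i=\frac{x_i-l_i}{u_i-l_i},\qquad \theta=\frac{y-L}{U-L}.
$$

Inequalities, minima and maxima of vectors are componentwise. The first result is due to Tawarmalani and Richard [13, Theorem 1]. We include its short proof.

**Proposition 2.1.** $\operatorname{conv}(S^=)=\operatorname{conv}(S^\ge)\cap\operatorname{conv}(S^\le)$.

*Proof.* Only the inclusion $\supseteq$ needs proof. Let $\omega=(x,y)$ belong to both hulls, and suppose that $f(x)<y$. Write $\omega=\sum_k\pi_k\omega^k$ as a convex combination of points of $S^\ge$. By continuity, $\bar\omega^k=\omega+\tau_k(\omega^k-\omega)\in S^=$ for some $\tau_k\in(0,1]$. Then $\sum_k(\pi_k/\tau_k)(\bar\omega^k-\omega)=0$, so $\omega\in\operatorname{conv}(S^=)$. The case $f(x)>y$ is symmetric, and the case $f(x)=y$ is clear. ∎

For positive vectors $x$ and $w$, let $D(x,w)=\sum_{j\in N}b_j(w_j/x_j-1)$.

**Lemma 2.2.** *For all positive $x,w$ and every $i\in N$,*

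$$
\log\frac{f(w)}{f(x)}\le D(x,w), \tag{1}
$$

$$
\frac{w_i}{x_i}\big(f(w)-f(x)\big)\le f(w)\,D(x,w). \tag{2}
$$

*Proof.* Let $\sigma_j=w_j/x_j$. Inequality (1) follows from $\log\sigma_j\le\sigma_j-1$. For (2), set $b'_i=b_i-1$ and $b'_j=b_j$ for $j\ne i$. Then $b'\ge0$ by (A1), and

$$
\sigma_i\frac{f(x)}{f(w)}=\exp\Big(-\sum_jb'_j\log\sigma_j\Big)\ge1-\sum_jb'_j(\sigma_j-1)=\sigma_i-D(x,w).
$$

Multiplying by $f(w)$ and rearranging gives (2). ∎

## 3 Convex hull of $S^\ge$

We first dispose of the points whose status is easy to decide. Let $\beta=\sum_{i\in N}b_i$. The inequality

$$
f(x)^{1/\beta}\ge(1-\theta)L^{1/\beta}+\theta U^{1/\beta}, \tag{3}
$$

which appears in [11] for $n=2$ and in [3] for all $n$, is valid for $\operatorname{conv}(S^\ge)$. Indeed, its left side is concave, and its right side is affine in $y$ and at most $y^{1/\beta}$. Every point of $H$ with $f(x)<y$ and with either $f(x)\le L$ or $y=U$ violates (3). It remains to decide which points of

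$$
R=\{(x,y)\in H\mid L<f(x)<y<U\}
$$

belong to the convex hull.

### 3.1 Linear description of $\operatorname{conv}(S^\ge)$

We derive two families of valid inequalities. Their sufficiency is proved in Section 3.2. For a positive vector $\alpha$ and $t\in[f(l),f(u)]$, define the lifting function

$$
\phi_\alpha(t)=\min\{\alpha^Tx\mid x\in[l,u],\ f(x)\ge t\}.
$$

Every point of $S^\ge$ satisfies $\alpha^Tx\ge\phi_\alpha(y)$. This is a separable resource allocation problem, and we solve it with a Lagrange multiplier in the standard way. For $\rho>0$, let

$$
X_i(\rho)=\min\{u_i,\max\{l_i,\rho b_i/\alpha_i\}\}.
$$

Coordinate $X_i$ moves from $l_i$ to $u_i$ as $\rho$ crosses the interval $J_i=[\alpha_il_i/b_i,\ \alpha_iu_i/b_i]$. Let $I_i=\{f(X(\rho))\mid\rho\in J_i\}$, which is also an interval.

**Proposition 3.1.** *For every positive $\alpha$,*

*(i) $\phi_\alpha(f(X(\rho)))=\alpha^TX(\rho)$ for all $\rho>0$, and $\phi_\alpha$ is strictly increasing;*

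*(ii) $\phi_\alpha$ is concave on $I_i$ for each $i\in N$.*

*Proof.* (i) The point $X(\rho)$ minimizes the separable convex function $\alpha^Tx-\rho\log f(x)$ over $[l,u]$. Hence, with $t=f(X(\rho))$, we have $\phi_\alpha(t)=\alpha^TX(\rho)$ and

$$
\phi_\alpha(t')\ge\phi_\alpha(t)+\rho\log(t'/t)\qquad\text{for all }t'\in[f(l),f(u)]. \tag{4}
$$

Every $t\in[f(l),f(u)]$ arises from some $\rho>0$, so (4) implies strict monotonicity.

(ii) On $J_i$, the function $t(\rho)=f(X(\rho))$ is continuous and strictly increasing. It therefore has a continuous inverse $\rho(t)$ on $I_i$. Applying (4) at two points $t<t'$ of $I_i$ gives

$$
\rho(t)\log(t'/t)\le\phi_\alpha(t')-\phi_\alpha(t)\le\rho(t')\log(t'/t).
$$

Thus $\phi_\alpha'(t)=\rho(t)/t$ on $I_i$, with one-sided derivatives at the endpoints. On $J_i$, the ratio $t(\rho)/\rho$ is a positive multiple of $\rho^{b_i-1}\prod_{j\ne i}X_j(\rho)^{b_j}$, which is nondecreasing by (A1). Hence $\phi_\alpha'$ is nonincreasing on $I_i$. ∎

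The first family arises when one interval $I_i$ contains the whole range of $y$.

**Proposition 3.2.** *If $\alpha$ is positive and $[L,U]\subseteq I_i$ for some $i$, then the secant inequality*

$$
\alpha^Tx\ge(1-\theta)\phi_\alpha(L)+\theta\phi_\alpha(U) \tag{5}
$$

*is valid for $S^\ge$.*

*Proof.* By Proposition 3.1(ii), the right side is at most $\phi_\alpha(y)$. ∎

The second family passes through vertices of the box. Partition $N$ into a set $P$, a sequence $i_1,\dots,i_m$ with $m\ge0$, and a set $Q$. For $k=0,\dots,m$, let $v^k$ be the vertex of $[l,u]$ that is at its upper bound exactly on $P\cup\{i_1,\dots,i_k\}$. Let $A$ and $B$ be points with

$$
l\le A\le v^0,\qquad v^m\le B\le u,\qquad f(A)=L<f(v^0),\qquad f(v^m)<U=f(B). \tag{6}
$$

Then $A$ agrees with $v^0$ outside $P$, and $B$ agrees with $v^m$ outside $Q$. Both $P$ and $Q$ are nonempty. Define the positive numbers

$$
\lambda=\frac{f(v^0)-L}{D(A,v^0)},\qquad \mu=\frac{f(v^m)-U}{D(B,v^m)},
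$$

and

$$
\alpha_i=\begin{cases}
\lambda b_i/A_i& \text{if } i\in P,\\[2pt]
\dfrac{f(v^k)-f(v^{k-1})}{u_i-l_i}& \text{if } i=i_k,\\[6pt]
\mu b_i/B_i& \text{if } i\in Q.
\end{cases}
$$

**Proposition 3.3.** *Under (6), the chain inequality*

$$
y\le L+\alpha^T(x-A) \tag{7}
$$

*is valid for $S^\ge$. It is tight at $(A,L)$, at $(B,U)$, and at $(v^k,f(v^k))$ for $k=0,\dots,m$.*

*Proof.* Tightness follows from the identities

$$
\alpha^T(v^0-A)=f(v^0)-L,\qquad \alpha^T(v^k-v^{k-1})=f(v^k)-f(v^{k-1}),\qquad \alpha^T(B-v^m)=U-f(v^m).
$$

To prove validity, we use (2) to locate the intervals $J_i$.

- For $i\in P$, we have $J_i=[\lambda l_i/A_i,\lambda u_i/A_i]$, which contains $\lambda$. Taking $(x,w)=(A,v^0)$ in (2) gives $\lambda u_i/A_i\le f(v^0)$.
- For $i=i_k$, taking $(x,w)=(v^{k-1},v^k)$ gives $\alpha_iu_i/b_i\le f(v^k)$. Taking $(x,w)=(v^k,v^{k-1})$ gives $\alpha_il_i/b_i\ge f(v^{k-1})$.
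- For $i\in Q$, we have $J_i=[\mu l_i/B_i,\mu u_i/B_i]$, which contains $\mu$. Taking $(x,w)=(B,v^m)$ and dividing by $D(B,v^m)<0$ gives $\mu l_i/B_i\ge f(v^m)$.

Consequently, as $\rho$ increases, the coordinates of $X(\rho)$ move in separate stages: first those in $P$, then $i_1,\dots,i_m$ one at a time, and finally those in $Q$. In particular, $X(\lambda)=A$, $X(f(v^k))=v^k$ and $X(\mu)=B$. By Proposition 3.1(i) and the identities above, $\phi_\alpha(t)-t$ equals $\alpha^TA-L$ at each of

$$
L<f(v^0)<\dots<f(v^m)<U.
$$

The interval $[L,f(v^0)]$ lies in $I_i$ for an index $i\in P$ that maximizes the right endpoint of $J_i$. The interval $[f(v^{k-1}),f(v^k)]$ equals $I_{i_k}$. The interval $[f(v^m),U]$ lies in $I_i$ for an index $i\in Q$ that minimizes the left endpoint of $J_i$. By Proposition 3.1(ii), $\phi_\alpha(t)-t$ is concave on each of these intervals. It is therefore at least $\alpha^TA-L$ on all of $[L,U]$. Since $\alpha^Tx\ge\phi_\alpha(y)$ on $S^\ge$, inequality (7) follows. ∎

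### 3.2 Nonlinear description of $\operatorname{conv}(S^\ge)$

Fix $x\in[l,u]$ with $L<f(x)<U$. For $s\in[0,1]$, let $v(s)$ be the vertex with $v_i(s)=u_i$ if $s<z_i$, and $v_i(s)=l_i$ otherwise. Then $x=\int_0^1v(s)\,ds$, which is the decomposition underlying the Lovász extension. Its vertices may violate $L\le f\le U$. We repair this by averaging its two tails. For $s\in(0,1]$, define

$$
\begin{aligned}
x^-(s)&=\frac1s\int_{1-s}^1v(\tau)\,d\tau=\max\Big\{l,\ u-\frac{u-x}{s}\Big\},\\
x^+(s)&=\frac1s\int_0^sv(\tau)\,d\tau=\min\Big\{u,\ l+\frac{x-l}{s}\Big\}.
\end{aligned}
$$

Both functions are continuous and equal $x$ at $s=1$. The first is nondecreasing and the second is nonincreasing. Moreover,

$$
(1-s)\,x^-(1-s)+s\,x^+(s)=x\qquad\text{for }0<s<1. \tag{8}
$$

Let

$$
p=\max\{s\in(0,1]\mid f(x^-(s))\le L\},\qquad q=\max\{s\in(0,1]\mid f(x^+(s))\ge U\}, \tag{9}
$$

where the maximum of the empty set is $0$. Then $p,q<1$. By continuity, $f(x^-(p))=L$ if $p>0$, and $f(x^+(q))=U$ if $q>0$.

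When the two tails overlap, we use a decomposition into two points instead. For $0<s\le q$, let $c$ be the smallest number with $c\ge1$ and $f(\min\{x^+(s),cx\})=U$. It exists and exceeds $1$, since $x\le x^+(s)$ and $f(x)<U\le f(x^+(s))$. Define

$$
\hat B=\min\{x^+(s),cx\},\qquad \hat A=\frac{x-s\hat B}{1-s},\qquad F(s)=\{i\in N\mid cx_i\le x_i^+(s)\}.
$$

The set $F(s)$ is nonempty, as otherwise $c$ could be decreased. Let $c'=(1-sc)/(1-s)$. By (8),

$$
(\hat A_i,\hat B_i)=\begin{cases}(c'x_i,\ cx_i)&\text{if } i\in F(s),\\ (x_i^-(1-s),\ x_i^+(s))&\text{otherwise.}\end{cases} \tag{10}
$$

Also by (8), $x^-(1-s)\le\hat A\le x\le\hat B\le x^+(s)$. Hence $\hat A,\hat B\in[l,u]$ and $0<c'<1$.

**Lemma 3.4.** *Let $0<s\le q$. If $f(\hat A)\le L$, then there is a secant inequality (5) whose coefficient vector satisfies*

$$
\alpha^Tx=(1-s)\,\phi_\alpha(f(\hat A))+s\,\phi_\alpha(U).
$$

*Proof.* Set

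$$
\alpha_i=\begin{cases}
b_i/x_i&\text{if } i\in F(s),\\
c'b_i/\hat A_i&\text{if } i\notin F(s)\text{ and } z_i\ge s,\\
cb_i/\hat B_i&\text{if } i\notin F(s)\text{ and } z_i<s.
\end{cases}
$$

We claim that $X(c')=\hat A$ and $X(c)=\hat B$. For $i\in F(s)$, this follows from (10). For $i\notin F(s)$, we have $\hat B_i<cx_i$, and hence $\hat A_i>c'x_i$. Thus $\hat B_i/c<\hat A_i/c'$.

If $i\notin F(s)$ and $z_i\ge s$, then $c'b_i/\alpha_i=\hat A_i$ and $cb_i/\alpha_i>\hat B_i=u_i$. If $i\notin F(s)$ and $z_i<s$, then $cb_i/\alpha_i=\hat B_i$ and $c'b_i/\alpha_i<\hat A_i=l_i$. This proves the claim.

For any $i\in F(s)$, we have $[c',c]\subseteq J_i$. Therefore $I_i\supseteq[f(\hat A),U]\supseteq[L,U]$, and Proposition 3.2 applies. The stated identity follows from $x=(1-s)\hat A+s\hat B$ and Proposition 3.1(i). ∎

We can now state the main result.

**Theorem 3.5.** *Under Assumptions (A1)–(A3), $\operatorname{conv}(S^\ge)$ is the union of $S^\ge$ and the set of points $(x,y)\in R$ that satisfy one of the following conditions, where $p$ and $q$ are given by (9).*

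*(i) $p+q<1$ and*

$$
y\le pL+qU+\int_q^{1-p}f(v(s))\,ds. \tag{11}
$$

*(ii) $p+q\ge1$, $\theta\le q$ and, with $F=F(\theta)$ and $\beta_F=\sum_{i\in F}b_i$,*

$$
\prod_{i\in F}x_i^{b_i/\beta_F}\ \ge\ (1-\theta)\left(\frac{L}{\prod_{i\notin F}x_i^-(1-\theta)^{b_i}}\right)^{1/\beta_F}+\theta\left(\frac{U}{\prod_{i\notin F}x_i^+(\theta)^{b_i}}\right)^{1/\beta_F}. \tag{12}
$$

*Proof.* Points of $H$ outside $S^\ge\cup R$ violate (3). Let $(x,y)\in R$, so that $0<\theta<1$. There are three cases.

**Case 1: $p+q<1$.** Let $P=\{i\mid z_i\ge1-p\}$ and $Q=\{i\mid z_i\le q\}$. Order the remaining indices so that $z_{i_1}\ge\dots\ge z_{i_m}$. For $q<s<1-p$, the vertex $v(s)$ is one of $v^0,\dots,v^m$.

We next verify (6). For $s$ slightly larger than $p$, we have $x_i^-(s)=l_i$ for all $i\notin P$. Hence $f(v^0)\ge f(x^-(s))>L$. For $s$ slightly larger than $q$, we have $x_i^+(s)=u_i$ for all $i\notin Q$. Hence $f(v^m)\le f(x^+(s))<U$.

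If $p>0$, take $A=x^-(p)$, which equals $l$ outside $P$. If $p=0$, obtain $A$ by raising the coordinates of $l$ to those of $v^0$, one at a time, until $f$ reaches $L$. If $q>0$, take $B=x^+(q)$, which equals $u$ outside $Q$. If $q=0$, obtain $B$ by raising $v^m$ toward $u$ in the same way until $f$ reaches $U$. Then (6) holds.

Let $\Gamma$ be the right side of (11). Splitting $x=\int_0^1v(s)\,ds$ at $q$ and $1-p$ gives

$$
(x,\Gamma)=p\,(A,L)+q\,(B,U)+\int_q^{1-p}\big(v(s),f(v(s))\big)\,ds.
$$

This is a convex combination of points of $S^\ge$ at which (7) is tight. Hence $(x,\Gamma)\in\operatorname{conv}(S^\ge)$, and (7) cuts off $(x,y)$ if $y>\Gamma$. Since $(x,L)\in S^\ge$, the point $(x,y)$ belongs to the hull if $y\le\Gamma$.

**Case 2: $p+q\ge1$ and $\theta\le q$.** Construct $\hat A$ and $\hat B$ with $s=\theta$. Write (12) as $M\ge(1-\theta)M_L+\theta M_U$. By (10), the equation $f(\hat B)=U$ reads $cM=M_U$, and the inequality $f(\hat A)\ge L$ reads $c'M\ge M_L$. Since $(1-\theta)c'+\theta c=1$, inequality (12) is equivalent to $f(\hat A)\ge L$.

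If $f(\hat A)\ge L$, then $(x,y)=(1-\theta)(\hat A,L)+\theta(\hat B,U)$ belongs to the hull. If $f(\hat A)<L$, then $(x,y)$ violates the secant inequality of Lemma 3.4, because $\phi_\alpha$ is strictly increasing.

**Case 3: $p+q\ge1$ and $\theta>q$.** Here $q>0$, since $p<1$. Construct $\hat A$ and $\hat B$ with $s=q$. We have $\hat B\le x^+(q)$, and $f$ equals $U$ at both points. Thus $\hat B=x^+(q)$. By (8), $\hat A=x^-(1-q)\le x^-(p)$, and so $f(\hat A)\le L$. Lemma 3.4 provides a secant inequality with

$$
\alpha^Tx\le(1-q)\phi_\alpha(L)+q\phi_\alpha(U)<(1-\theta)\phi_\alpha(L)+\theta\phi_\alpha(U).
$$

Hence $(x,y)$ is not in the hull. ∎

The proof constructs a violated inequality in every case where the point is not in the hull. In the next statement, an operation is an arithmetic operation, a comparison, or an evaluation of $\log$ or $\exp$.

**Corollary 3.6.** *Under Assumptions (A1)–(A3), $\operatorname{conv}(S^\ge)$ is the set of points of $H$ that satisfy (3), all secant inequalities (5), and all chain inequalities (7). Given $p$ and $q$ for a point of $R$, one can decide membership and, if necessary, produce a violated linear inequality with $O(n\log n)$ operations.*

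*Proof.* The first statement follows from the proof of Theorem 3.5. In Case 1, the integral and the chain inequality are computed by sorting the $z_i$. In Cases 2 and 3, we need $c$ and $\phi_\alpha(L)$. The functions $c\mapsto f(\min\{x^+(s),cx\})$ and $\rho\mapsto f(X(\rho))$ are nondecreasing and are power functions between at most $2n$ explicit breakpoints. They are inverted by sorting and scanning these breakpoints. ∎

Bisection finds $p$ and $q$ within $\epsilon$ in $O(n\log(1/\epsilon))$ operations. Points of $H$ outside $S^\ge\cup R$ are separated by linearizing (3).

Several known results are special cases of Theorem 3.5. If $L=f(l)$ and $U=f(u)$, then $p=1-\max_iz_i$ and $q=\min_iz_i$, and (11) is the Lovász extension. If $F=N$, then (12) is (3). If $n=2$, then $P$ and $Q$ are singletons, and (11) gives the linear inequalities (20)–(21) of [11].

For $n\ge3$, inequality (11) can be nonlinear. For the trilinear term, $p$ and $q$ in (11) solve linear or quadratic equations, since $P$ and $Q$ have at most two elements. From $n=4$ on, both can be nonlinear at the same point, as the following example shows.

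**Example 3.7.** *Let $f(x)=x_1x_2x_3x_4$ on $[1,3]^4$, with $L=4$ and $U=36$. At $\bar x=(\frac{11}4,\frac{11}4,\frac54,\frac54)$, we find $p=q=\frac14$, $A=(2,2,1,1)$, $v^0=(3,3,1,1)$ and $B=(3,3,2,2)$. Near $\bar x$, inequality (11) is $y\le9-5p+27q$, where*

$$
p=\frac{3(e_1+e_2)+\sqrt{9(e_1+e_2)^2-20e_1e_2}}{10},\qquad q=\frac{d_3+d_4+\sqrt{(d_3+d_4)^2+12d_3d_4}}{6},
$$

*$e_i=3-x_i$ and $d_i=x_i-1$. The chain inequality at $\bar x$ is*

$$
y\le4+\tfrac52(x_1+x_2-4)+\tfrac{27}2(x_3+x_4-2).
$$

*It gives $y\le14.5$ at $\bar x$. The concave envelope of $f$ over the box gives only $y\le17$, and (3) gives approximately $y\le17.6$.*

## 4 Convex hull of $S^\le$

Let $g(x)=\max\{f(x),L\}$ if $x\in[l,u]$ and $f(x)\le U$, and let $g(x)=+\infty$ otherwise. Let $\check g(x)$ be the infimum of $\sum_k\pi_kg(w^k)$ over all finite convex combinations $x=\sum_k\pi_kw^k$. The infimum is attained when it is finite, because $g$ is continuous on its compact domain. Since $S^\le=\{(x,y)\mid g(x)\le y\le U\}$, we have

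$$
\operatorname{conv}(S^\le)=\{(x,y)\in H\mid y\ge\check g(x)\}. \tag{13}
$$

### 4.1 Nonlinear description of $\operatorname{conv}(S^\le)$ for two variables

Let $n=2$. We call the edges $x_2=l_2$, $x_1=u_1$, $x_1=l_1$ and $x_2=u_2$ of the rectangle its *bottom*, *right*, *left* and *top* edges. By (A1), $g$ is convex on each edge. The next proof uses the classical uncrossing argument for supermodular functions.

**Lemma 4.1.** *Let $x$ be interior to $[l,u]$, with $\check g(x)<\infty$. Then $\check g(x)$ is attained by a combination of two points, one on the bottom or right edge and one on the left or top edge.*

*Proof.* The set $\{(w,g(w),w_1w_2)\mid g(w)<\infty\}$ is compact, and so is its convex hull. Among the combinations that attain $\check g(x)$, we can therefore choose one that minimizes $\sum_k\pi_kw^k_1w^k_2$. We assume that all its weights are positive.

First, no point $w$ of the combination is interior. Otherwise, let $d=(b_2w_1,-b_1w_2)$. For small $\epsilon>0$, we have $D(w,w\pm\epsilon d)=0$, and hence $g(w\pm\epsilon d)\le g(w)$ by (1). Replacing $w$ by these two points with equal weights strictly decreases the second objective, because $d_1d_2<0$. This is a contradiction.

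Second, no two points satisfy $w_1<w'_1$ and $w_2<w'_2$. Otherwise, move a small equal weight from $w$ and $w'$ to $(w_1,w'_2)$ and $(w'_1,w_2)$. The values of $\log f$ at the new points lie between those at the old points and have the same sum. Since $\tau\mapsto\max\{e^\tau,L\}$ is convex, the total of $g$ does not increase. The second objective decreases by a positive multiple of $(w'_1-w_1)(w'_2-w_2)$, again a contradiction.

Put the points on the bottom or right edge in one group, and the remaining points in another. The first group cannot contain both a bottom point with $w_1<u_1$ and a right point with $w_2>l_2$. It therefore lies on a single edge. Likewise, the second group lies on the left edge or on the top edge. Both groups are nonempty because $x$ is interior. Replacing each group by its weighted average does not increase the total of $g$, which completes the proof. ∎

Lemma 4.1 leaves four pairs of edges. For the two edges that meet at the corner $w\in\{l,u\}$, define

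$$
G_w(x)=\min_{0<\pi<1}\ \pi\,g\Big(w_1+\frac{x_1-w_1}{\pi},\,w_2\Big)+(1-\pi)\,g\Big(w_1,\,w_2+\frac{x_2-w_2}{1-\pi}\Big).
$$

For the pairs of opposite edges, define

$$
\begin{aligned}
G_1(x)&=\min\{(1-z_2)\,g(a,l_2)+z_2\,g(a',u_2)\mid(1-z_2)a+z_2a'=x_1\},\\
G_2(x)&=\min\{(1-z_1)\,g(l_1,a)+z_1\,g(u_1,a')\mid(1-z_1)a+z_1a'=x_2\}.
\end{aligned}
$$

Each is a problem in one parameter, and its value is $+\infty$ when it is infeasible. A *breakpoint* is a parameter value at which one of the two points is at an end of its edge or has $f\in\{L,U\}$. Each problem has at most eight breakpoints, all given in closed form. Finally, let

$$
h_i(\sigma)=\sigma^{b_i}-b_i\sigma^{b_i-1}(\sigma-1),\qquad \sigma_1=1+\frac{x_1/w_1-1}{\pi},\qquad \sigma_2=1+\frac{x_2/w_2-1}{1-\pi}.
$$

**Theorem 4.2.** *Let $n=2$. Under Assumptions (A1)–(A3), $\operatorname{conv}(S^\le)$ is given by (13), where $\check g=g$ on the boundary of $[l,u]$ and*

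$$
\check g=\min\{G_l,G_u,G_1,G_2\}
$$

*in its interior. When finite, each of the four minima is attained at a breakpoint or at a solution of*

$$
\begin{aligned}
a/a'&=(u_2/l_2)^{b_2/(b_1-1)} &&\text{for } G_1,\text{ if } b_1>1,\\
a/a'&=(u_1/l_1)^{b_1/(b_2-1)} &&\text{for } G_2,\text{ if } b_2>1,\\
h_1(\sigma_1)&=h_2(\sigma_2) &&\text{for } G_w,\text{ if } b_1,b_2>1.
\end{aligned}
$$

*The last equation has at most one feasible solution $\pi$.*

*Proof.* Each edge is a face of $[l,u]$ on which $g$ is convex, so $\check g=g$ on the boundary. In the interior, the four problems enumerate the combinations allowed by Lemma 4.1. This proves the formula for $\check g$.

The feasible parameters of each problem form a compact interval whose ends are breakpoints. Between consecutive breakpoints, each of the two values of $g$ is either identically $L$ or identically $f$.

Consider $G_1$ on such a piece. If one of the values is $L$, or if $b_1=1$, the objective is monotone. Otherwise, it is stationary exactly when $a^{b_1-1}l_2^{b_2}=(a')^{b_1-1}u_2^{b_2}$. The problem $G_2$ is symmetric.

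Now consider $G_w$. We have $\sigma_1,\sigma_2>1$ if $w=l$, and $\sigma_1,\sigma_2<1$ if $w=u$. Moreover, $h_i(1)=1$ and

$$
h_i'(\sigma)=-b_i(b_i-1)\sigma^{b_i-2}(\sigma-1).
$$

Thus $h_i\equiv1$ if $b_i=1$. If $b_i>1$, then $h_i$ strictly decreases as $\sigma$ moves away from $1$ on either side.

The derivative of the objective with respect to $\pi$ is $\delta_1-\delta_2$. Here $\delta_i=L$ if the $i$-th value of $g$ is $L$, and $\delta_i=f(w)h_i(\sigma_i)$ if it is $f$. In the latter case, $\delta_i\le f(l)\le L$ when $w=l$, and $\delta_i\ge f(u)\sigma_i^{b_i}\ge L$ when $w=u$. The objective is therefore monotone on every piece where one of the values is $L$.

On the remaining piece, the derivative is $f(w)(h_1(\sigma_1)-h_2(\sigma_2))$. It does not change sign if $b_1=1$ or $b_2=1$. If $b_1,b_2>1$, the expression $h_1(\sigma_1)-h_2(\sigma_2)$ is strictly increasing over the feasible interval, because $\sigma_1$ moves toward $1$ and $\sigma_2$ moves away from $1$ as $\pi$ increases. ∎

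At most one of $G_l$ and $G_u$ requires this scalar equation, since $G_l$ is feasible only if $z_1+z_2\le1$ and $G_u$ only if $z_1+z_2\ge1$. The equation does not arise when $b_1=1$, which is the case treated in [11]. When $b_1=b_2=b>1$, it reduces to $\sigma_1=\sigma_2$, and the corresponding value of the two-point combination under $f$ is $f(w)(x_1/w_1+x_2/w_2-1)^b$.

**Example 4.3.** *Let $f(x)=x_1^2x_2^3$ on $[1,3]\times[1,2]$, with $L=2$ and $U=20$. At $x=(\frac32,\frac54)$, we have $G_u=\infty$, $G_1=\frac{49}{12}$ and $G_2=\frac{145}{36}$. The equation for $G_l$ is $(\sigma_1-1)^2=(\sigma_2-1)^2(2\sigma_2+1)$. Its root $\pi=\frac12$ gives the points $(2,1)$ and $(1,\frac32)$, and $\check g(x)=G_l=\frac{59}{16}$.*

### 4.2 The packing set in higher dimension

The packing set remains simple in any dimension when it is symmetric after scaling. The next result follows the symmetry approach of [6]. For $b=1$, it involves the convex envelope known from [14].

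**Proposition 4.4.** *Assume (A1)–(A3), and suppose that $b_i=b$ and $u_i/l_i=r$ for all $i\in N$. Let $\kappa$ be the piecewise linear function on $[0,n]$ that interpolates $\kappa(k)=r^k$ at the integers. Then*

$$
\operatorname{conv}(S^\le)=\Big\{(x,y)\in H\ \Big|\ f(l)\,\kappa\Big(\sum_{i\in N}z_i\Big)^b\le y\Big\}.
$$

*Proof.* The set on the right is convex, because $\kappa$ is positive and convex and $b\ge1$. Consider the polytope of points of $[l,u]$ with $\sum_iz_i=\sigma$. Each of its vertices has at most one coordinate strictly between its bounds, and $f=f(l)\kappa(\sigma)^b$ there. Since $\log f$ is concave, $f\ge f(l)\kappa(\sigma)^b$ on the whole polytope. This proves validity. Conversely, a point $(x,y)$ of the set on the right is a convex combination of points $(w,y)$, where $w$ is such a vertex. These points belong to $S^\le$. ∎

Proposition 2.1 now yields the convex hull of the graph.

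**Corollary 4.5.** *Under Assumptions (A1)–(A3), $\operatorname{conv}(S^=)$ is the intersection of the set in Theorem 3.5 with*

*(i) the set in Theorem 4.2, if $n=2$;*

*(ii) the set in Proposition 4.4, if all exponents $b_i$ are equal and all ratios $u_i/l_i$ are equal.* ∎

Part (ii) includes the product $y=x_1\cdots x_n$ over any cube in the positive orthant, with bounds on $y$. It also includes this product over any box $[0,u]$ when $L>0$, because raising each $l_i$ to $u_iL/f(u)$ makes the ratios equal.

Without such symmetry, one should not expect an efficient counterpart of Corollary 3.6 for the packing set. The following routine reduction shows why.

**Proposition 4.6.** *When $n$ is part of the input, maximizing a rational linear function over $S^\le$ or $S^=$ is NP-hard, even if all $b_i=1$ and all bounds are integers.*

*Proof.* Given integers $a_1,\dots,a_n\ge2$ and $2\le T\le\prod_ia_i$, it is NP-complete to decide whether some subset of the $a_i$ has product $T$ [5, Problem SP14]. Take $l_i=1$, $u_i=a_i$, $L=1$ and $U=T$. Both sets project onto $K=\{x\in[l,u]\mid f(x)\le T\}$. Consider the affine function $\ell(x)=\sum_iz_i\log a_i$. Since $(\log t)''\le-a_i^{-2}$ on $[1,a_i]$,

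$$
\ell(x)\le\log f(x)-\sum_i\frac{(x_i-1)(a_i-x_i)}{2a_i^2}. \tag{14}
$$

If a suitable subset exists, the maximum of $\ell$ over $K$ is $\log T$.

Otherwise, take a maximizer $x$ that is an extreme point of $\operatorname{conv}(K)$. At most one of its coordinates is strictly between its bounds, since two such coordinates allow the perturbation $\pm\epsilon d$ used in Lemma 4.1. If there is none, then $\ell(x)\le\log(T-1)\le\log T-1/T$. If there is one, say $x_j$, then extremality forces $f(x)=T$. Thus $x_j=T/k$ for an integer $k<T$, and both $x_j-1$ and $a_j-x_j$ are at least $1/T$.

By (14), the maximum is in both cases at most $\log T-\eta$, where $\eta=1/(2T^2\max_ia_i^2)$. Replacing each $\log a_i$ by a rational number within $\eta/(3n)$ preserves a gap and needs polynomially many bits. ∎

## 5 Conclusion

For exponents at least one and positive bounds, we have described the convex hull of the monomial covering set in every dimension. The description uses the original variables, and separation requires only sorting and two scalar roots. We have also described the bivariate packing set for all such exponents. Together, these results give the convex hull of a bounded monomial in two variables, and in any number of variables with equal exponents and equal bound ratios.

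Three questions remain. The first concerns exponents below one, for which the lifting function can have strictly convex pieces and Proposition 3.1(ii) fails. The second is to describe the packing set in the original variables for a fixed $n\ge3$ and unequal data, which Proposition 4.6 does not rule out. The third is whether $\operatorname{conv}(S^\ge)$ has a conic extended formulation of size polynomial in $n$.
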